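\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rank}{\operatorname{rank}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Blind Multi-Band Signal Reconstruction: Short Proofs by Explicit Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a multi-band signal from point-wise samples when its band locations are unknown. The main result of Mishali and Eldar on this problem states that the active spectral slices are determined exactly by the sparsest solution of one finite linear system. They also showed that stable blind sampling requires twice the Landau rate, or the Nyquist rate if that is smaller. We give short, self-contained proofs of both results at full strength. For the first, we write the sparse solution in closed form and verify it from the definition of the Kruskal-rank. For the second, we apply the stability inequality to a single test signal, a trigonometric polynomial windowed at its peak. Landau's density theorem is not used.
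\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\IEEEPARstart{T}{he} classical sampling theorem recovers a bandlimited signal from uniform samples taken at the Nyquist rate. A multi-band signal occupies only a few intervals of its frequency range, and fewer samples may then suffice. When the intervals are known, Landau \cite{Landau} showed that the average rate of a stable sampling set is at least their total length. A system is called blind if it works without knowing where the intervals are.

Feng and Bresler \cite{Feng} approached the blind problem through multi-coset sampling and the correlation matrix of the samples; see also the account in \cite[Sec.~IV-B]{Davies}. Venkataramani and Bresler \cite{VB} analyzed multi-coset reconstruction for a known spectrum. Mishali and Eldar \cite{ME} proved the two results that concern us here. The one they designate as their main result is the \emph{continuous to finite} (CTF) reduction, which replaces a continuum of sparse linear systems by one multiple-measurement-vectors (MMV) system. The other is the lower bound of twice the Landau rate for blind sampling.

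The proof of the reduction in \cite{ME} goes through a rank lemma, the unitary equivalence of factorizations of a positive semi-definite matrix, and a uniqueness theorem for sparse vectors. The same authors gave a second proof in \cite{ReBo}, which is the simplest earlier one we know. It identifies the span of the measurements, selects a basis from among them, solves an auxiliary MMV system, and changes basis. It too relies on the rank lemma and on a uniqueness theorem.

The lower bound is obtained in \cite{ME} by combining an observation of Lu and Do \cite{LuDo} with Landau's theorem, where all the difficulty lies. Landau's argument studies the eigenvalues of time-frequency concentration operators. Shorter proofs were given by Gr\"ochenig and Razafinjatovo \cite{GR}, using the comparison method of Ramanathan and Steger, and by Nitzan and Olevskii \cite{NO}, using dual frames. The latter is the simplest we know.

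We prove each of the two results by an explicit construction. For the reduction, the sparse solution is the matrix $\bZ\bA^H\bQ^\dag\bV$, in the notation of \cite{ME}. Its properties follow by cancelling $\bA$ three times. For the lower bound, we take a periodic function that vanishes at all the sampling points in an interval \emph{longer than its period}. One of its peaks is then far from every sample that does not vanish. Windowing at that peak gives a signal that violates stability.

The work closest to the second construction is that of Olevskii and Ulanovskii. They pass between bounded and finite-energy signals at the cost of a little bandwidth \cite[Th.~2.1]{OU12}, and they derive bounds on sampling constants from bounds for polynomials \cite{OU18}. Neither narrow-band windows nor the use of polynomials is new, and neither are the statements proved below. Our contribution is the two direct arguments, which we have not found in the literature.

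The outline is as follows. Section~\ref{SecPre} sets the notation and lists the results to be proved. The lower bound is proved in Section~\ref{SecRate}. Section~\ref{SecUniv} recalls multi-coset sampling, and Section~\ref{SecSBR} proves the reduction. These two sections do not depend on Section~\ref{SecRate}. The proofs are compared with earlier ones in Section~\ref{SecComp}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and Problem Formulation}\label{SecPre}

\subsection{Notation}

A bandlimited finite-energy signal is identified with the continuous function $x(t)=\int X(f)e^{j2\pi ft}\,df$, and $\|x\|$ is its $L^2$ norm. For a matrix $\bM$, we write $\bM^H$ for the conjugate transpose and $\bM^\dag$ for the pseudo-inverse, so that $\bM\bM^\dag$ is the orthogonal projection onto the range of $\bM$. The notation $\bM\succeq0$ means that $\bM$ is Hermitian positive semi-definite. The columns and the rows indexed by a set $S$ form $\bM_S$ and $\bM^S$, respectively.

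The index set of the non-zero rows of a matrix or vector $\bM$ is $I(\bM)$. A vector is $K$-sparse if this set has at most $K$ elements. Multiplication on the right preserves zero rows:
\begin{equation}\label{rows}
I(\bM\bM')\subseteq I(\bM).
\end{equation}

\subsection{Multi-band signals}

Let $\cF=[0,1/T]$. For a bounded measurable set $\cT$, let $\cB_\cT$ be the space of complex finite-energy signals whose Fourier transform vanishes outside $\cT$. Following \cite{ME}, we consider two subsets of $\cB_\cF$:
\begin{itemize}
\item $\cN_\Omega$, for $0<\Omega<1$, contains the signals whose spectral support has measure at most $\Omega/T$;
\item $\cM$ contains the signals whose spectrum lies in at most $N$ disjoint intervals, called bands, each of length at most $B$.
\end{itemize}
Changing $X(f)$ on a null set does not change the signal. We may therefore take the bands to be half-open, $[a_i,b_i)$, with $X(f)=0$ at every point outside them.

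\subsection{Problem formulation}

Our goal is to prove the following results, numbered as in the arXiv version of \cite{ME}, using only basic Fourier analysis and linear algebra:
\begin{itemize}
\item the minimal rate \cite[Th.~1]{ME}, which is Theorem~\ref{ThRate} below;
\item uniqueness for the class $\cM$ \cite[Th.~3]{ME}, which is Theorem~\ref{ThUniq};
\item the CTF reduction \cite[Props.~2 and~3]{ME}, which is Theorem~\ref{ThCTF}, and the recovery guarantees that follow from it, which form Corollary~\ref{CorRec}.
\end{itemize}
No proof below relies on a cited result.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Minimal Sampling Rate}\label{SecRate}

A countable set $R\subset\mathbb{R}$ is a \emph{sampling set} for a class of signals if there are constants $\alpha>0$ and $\beta<\infty$ such that
\begin{equation}\label{stable}
\alpha\|x_1-x_2\|^2\le\sum_{t\in R}|x_1(t)-x_2(t)|^2\le\beta\|x_1-x_2\|^2
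\end{equation}
for all $x_1,x_2$ in the class. Its average rate is measured by the lower Beurling density
\begin{equation*}
D^-(R)=\liminf_{\ell\to\infty}\ \inf_{a\in\mathbb{R}}\frac{|R\cap[a,a+\ell]|}{\ell}.
\end{equation*}
We assume no separation between the points of $R$.

\subsection{Known spectrum support}

Only the case of a single band is needed. The statement is classical \cite{Landau,Beurling}.

\begin{proposition}\label{PropBand}
If $R$ is a sampling set for $\cB_{[0,W]}$, where $W>0$, then $D^-(R)\ge W$.
\end{proposition}

\begin{IEEEproof}
Fix $0<\delta<W$. Let $g(t)$ be a window whose Fourier transform $G$ is smooth, is supported in $[0,\delta]$, and has integral $1$. Then $g(0)=1$. The signal $\psi(t)=tg(t)$ has Fourier transform $jG'/(2\pi)$, so it and its translates lie in $\cB_{[0,W]}$. Choose $h>0$ with
\begin{equation}\label{chooseh}
\frac{\beta\|\psi\|^2}{h^2}<\frac{\alpha}{W}.
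\end{equation}
We claim that for all $a\in\mathbb{R}$ and $r>0$,
\begin{equation}\label{count}
|R\cap[a-h,a+r+h]|>(W-\delta)r.
\end{equation}
The proposition follows on dividing by $r+2h$, letting $r\to\infty$, and then letting $\delta\to0$.

Suppose instead that the points of $R$ in this interval are $t_1,\dots,t_n$, with $n\le(W-\delta)r$. Define
\begin{equation*}
P(t)=\prod_{k=1}^{n}\left(e^{j2\pi t/r}-e^{j2\pi t_k/r}\right),
\end{equation*}
with $P=1$ if $n=0$. This is a non-zero trigonometric polynomial of period $r$, so $|P|$ attains its maximum over $\mathbb{R}$ at some $\tau\in[a,a+r]$. The test signal is
\begin{equation}\label{test}
x(t)=\frac{P(t)}{P(\tau)}\,g(t-\tau).
\end{equation}
The frequencies of $P$ lie in $[0,n/r]\subseteq[0,W-\delta]$, so $x\in\cB_{[0,W]}$. By the Cauchy--Schwarz inequality and Parseval's identity, $1=|x(\tau)|^2\le W\|x\|^2$.

Let $t\in R$. Either $t$ is one of the $t_k$ and $x(t)=0$, or $|t-\tau|>h$ and $|x(t)|\le|g(t-\tau)|\le|\psi(t-\tau)|/h$. Applying the lower bound in (\ref{stable}) to $x$ and the upper bound to $\psi(t-\tau)$, each with $x_2=0$, gives
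\begin{equation*}
\frac{\alpha}{W}\le\sum_{t\in R}|x(t)|^2\le\frac{1}{h^2}\sum_{t\in R}|\psi(t-\tau)|^2\le\frac{\beta\|\psi\|^2}{h^2}.
\end{equation*}
This contradicts (\ref{chooseh}).
\end{IEEEproof}

\subsection{Unknown spectrum support}

A sampling set for $\cN_\Omega$ or $\cM$ is called blind. As in \cite{ME,LuDo}, the factor of two arises because (\ref{stable}) is a condition on differences.

\begin{theorem}[Minimal sampling rate]\label{ThRate}
A blind sampling set $R$ for $\cN_\Omega$ satisfies
\begin{equation*}
D^-(R)\ge\min\left\{\frac{2\Omega}{T},\frac1T\right\}.
\end{equation*}
A blind sampling set $R$ for $\cM$ satisfies $D^-(R)\ge\min\{2NB,1/T\}$.
\end{theorem}

\begin{IEEEproof}
Let $W$ be the claimed bound and let $x\in\cB_{[0,W]}$. For $\cN_\Omega$, cutting the spectrum at $W/2$ writes $x=x_1-x_2$ with $x_1,x_2\in\cN_\Omega$. For $\cM$, cut $[0,W]$ into $2N$ equal intervals and assign them alternately to $x_1$ and $-x_2$, so that $x_1,x_2\in\cM$. In both cases (\ref{stable}) shows that $R$ is a sampling set for the subspace $\cB_{[0,W]}$, and Proposition~\ref{PropBand} applies.
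\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Universal Sampling}\label{SecUniv}

\subsection{Multi-coset sampling}

Fix a positive integer $L$ and a pattern $C=\{c_1,\dots,c_p\}\subseteq\{0,\dots,L-1\}$. Multi-coset sampling records $x\in\cB_\cF$ at the times $t_{im}=(mL+c_i)T$, $m\in\mathbb{Z}$. Its average rate is $p/(LT)$. On $\cF_0=[0,1/(LT))$ define the vector $\bx(f)$ of spectral slices and the data vector $\by(f)$ by
\begin{equation*}
\bx_k(f)=X\left(f+\frac{k}{LT}\right),\qquad
\by_i(f)=\sum_{m\in\mathbb{Z}}x(t_{im})e^{-j2\pi ft_{im}},
\end{equation*}
for $0\le k\le L-1$ and $1\le i\le p$. They satisfy the known relation \cite{VB}
\begin{equation}\label{yAx}
\by(f)=\bA\bx(f),\qquad \bA_{ik}=\frac{1}{LT}e^{j2\pi c_ik/L},
\end{equation}
in $L^2(\cF_0)$. The calculation is repeated in the Appendix. In point-wise statements we use the representative of $\by$ for which (\ref{yAx}) holds at every $f$.

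\subsection{Kruskal-rank and universality}

\begin{definition}
The Kruskal-rank $\sigma(\bA)$ is the largest $q$, not exceeding the number of columns, for which any $q$ columns of $\bA$ are linearly independent.
\end{definition}

The product $\bA\bM$ involves only the columns of $\bA$ indexed by $I(\bM)$. The definition can therefore be read as a cancellation rule:
\begin{equation}\label{cancel}
\bA\bM=\mathbf{0}\ \text{ and }\ |I(\bM)|\le\sigma(\bA)\quad\Longrightarrow\quad\bM=\mathbf{0}.
\end{equation}
The pattern $C$ is \emph{universal} if $\sigma(\bA)=p$. An example is $C=\{0,\dots,p-1\}$, for which any $p$ columns of $LT\bA$ form a Vandermonde matrix with distinct nodes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Spectrum-Blind Reconstruction}\label{SecSBR}

\subsection{Conditions for blind perfect reconstruction}

We first record uniqueness at a single frequency. The argument is the usual one \cite{ME,DE} and is included for completeness.

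\begin{theorem}[Uniqueness]\label{ThUniq}
Let $x\in\cM$, let $L\le1/(BT)$, and let $C$ be universal. For $f\in\cF_0$, let $J(f)$ be the set of indices $k$ for which $f+k/(LT)$ lies in a band. Then $|J(f)|\le N$, and:
\begin{enumerate}
\item if $p\ge N$, then $\bx(f)$ is the only solution of (\ref{yAx}) supported in $J(f)$;
\item if $p\ge2N$, then $\bx(f)$ is the only $N$-sparse solution of (\ref{yAx}).
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The points $f+k/(LT)$ are at least $B$ apart, so each half-open band contains at most one of them. Hence $|J(f)|\le N$, and clearly $I(\bx(f))\subseteq J(f)$. The difference between $\bx(f)$ and a competing solution is $N$-sparse in the first case and $2N$-sparse in the second. It vanishes by (\ref{cancel}).
\end{IEEEproof}

\subsection{Reconstruction paradigm}

For a measurable $\cT\subseteq\cF_0$, the \emph{diversity set} $S_\cT$ consists of the indices $k$ for which $\bx_k$ is non-zero in $L^2(\cT)$. Suppose $S=S_\cT$ is known and $|S|\le\sigma(\bA)$. Then $\bA_S$ has independent columns, and (\ref{yAx}) gives, almost everywhere on $\cT$,
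\begin{equation}\label{recover}
\bx^S(f)=(\bA_S)^\dag\by(f),\qquad \bx_k(f)=0\ \text{ for }k\notin S.
\end{equation}
It remains to find $S_\cT$ from the data. Define
\begin{equation}\label{QZ}
\bQ=\int_\cT\by(f)\by^H(f)\,df,\qquad \bZ_0=\int_\cT\bx(f)\bx^H(f)\,df\succeq0.
\end{equation}
The $k$th row of $\bZ_0$ vanishes if $k\notin S_\cT$, and has a positive diagonal entry otherwise. Together with (\ref{yAx}), this gives
\begin{equation}\label{QAZ}
\bQ=\bA\bZ_0\bA^H,\qquad I(\bZ_0)=S_\cT.
\end{equation}

\subsection{Formulation of a finite dimensional problem}

We now prove the main result of \cite{ME}. The matrix $\bA$ is arbitrary. As in \cite{ReBo}, the factor $\bV$ need not have orthogonal columns.

\begin{theorem}[Continuous to finite]\label{ThCTF}
Let $\bQ=\bA\bZ\bA^H$, where $\bZ\succeq0$ and $|I(\bZ)|\le\sigma(\bA)$. Let $\bV$ be any matrix with $\bQ=\bV\bV^H$, and put
\begin{equation}\label{U0}
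\bU_0=\bZ\bA^H\bQ^\dag\bV.
\end{equation}
Then
\begin{equation*}
\bA\bU_0=\bV,\qquad \bU_0\bU_0^H=\bZ,\qquad I(\bU_0)=I(\bZ),\qquad \rank(\bZ)=\rank(\bQ).
\end{equation*}
Suppose further that $|I(\bZ)|\le\sigma(\bA)/2$. Then $\bU_0$ is the unique solution of $\bV=\bA\bU$ with the fewest non-zero rows. Moreover, $\bZ$ is the only positive semi-definite solution of $\bQ=\bA\bZ\bA^H$ with at most $\sigma(\bA)/2$ non-zero rows.
\end{theorem}

\begin{IEEEproof}
The matrices $\bV$ and $\bQ=\bV\bV^H$ have the same range, so $\bA\bU_0=\bQ\bQ^\dag\bV=\bV$. By (\ref{rows}), $I(\bU_0)\subseteq I(\bZ)$. The Hermitian matrix $\bE=\bZ-\bU_0\bU_0^H$ therefore satisfies
\begin{equation*}
I(\bE\bA^H)\subseteq I(\bE)\subseteq I(\bZ),\qquad \bA\bE\bA^H=\bQ-\bV\bV^H=\mathbf{0}.
\end{equation*}
Rule (\ref{cancel}) gives $\bE\bA^H=\mathbf{0}$, that is, $\bA\bE=\mathbf{0}$. Applying it again gives $\bE=\mathbf{0}$. Thus $\bZ=\bU_0\bU_0^H$, which yields $I(\bZ)\subseteq I(\bU_0)$ and, by (\ref{U0}),
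\begin{equation*}
\rank(\bZ)\le\rank(\bU_0)\le\rank(\bQ)\le\rank(\bZ).
\end{equation*}

Now let $|I(\bZ)|\le\sigma(\bA)/2$. If $\bA\bU=\bV$ and $|I(\bU)|\le|I(\bU_0)|$, then (\ref{cancel}) applied to $\bU-\bU_0$ gives $\bU=\bU_0$. So $\bU_0$ is the unique sparsest solution. In particular it is determined by $\bA$ and $\bV$ alone, and hence so is $\bZ=\bU_0\bU_0^H$.
\end{IEEEproof}

Formula (\ref{U0}) contains the unknown $\bZ$ and serves only in the proof. The reconstruction itself is the CTF block of \cite{ME}: compute $\bQ$ by (\ref{QZ}), factor it as $\bV\bV^H$, find the sparsest solution $\bU_0$ of $\bV=\bA\bU$, and return $I(\bU_0)$.

\begin{corollary}[Perfect reconstruction]\label{CorRec}
Let $x\in\cB_\cF$. If $|S_\cT|\le\sigma(\bA)/2$, then the CTF block returns $S_\cT$, and (\ref{recover}) recovers $\bx(f)$ on $\cT$. For $x\in\cM$, $L\le1/(BT)$ and a universal pattern, this hypothesis holds:
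\begin{enumerate}
\item for $\cT=\cF_0$, if $p\ge4N$;
\item for each interval in a partition of $\cF_0$ into at most $2N+1$ intervals, if $p\ge2N$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The first claim follows from Theorem~\ref{ThCTF} and (\ref{QAZ}). A band of length at most $1/(LT)$ meets at most two slices, so $|S_{\cF_0}|\le2N$, which proves 1). For 2), cut $\cF_0$ at the band edges reduced modulo $1/(LT)$, as in \cite{VB}. There are at most $2N$ cuts. On each resulting half-open interval $\cT$ the set $J(f)$ is constant, so $|S_\cT|\le|J(f)|\le N$.
\end{IEEEproof}

The case $\cT=\cF_0$ is the guarantee for algorithm SBR4 of \cite{ME}: one finite problem recovers the whole signal. The partition in 2) depends on the signal, and algorithm SBR2 searches for a suitable one by bi-section. That search can fail for special signals, as noted in \cite{ME}, and we make no claim about it.

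%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparison with Earlier Proofs}\label{SecComp}

Table~\ref{TabComp} lists what each proof requires once the results it cites are counted.

\begin{table}[h]
\caption{Ingredients of the proofs}\label{TabComp}
\centering
\begin{tabular}{|l|l|p{9.2cm}|}
\hline
Result & Proof & Ingredients\\
\hline
Reduction & \cite{ME} & Rank lemma; unitary equivalence of factorizations, used twice; separate uniqueness arguments for $\bZ$ and $\bU_0$\\
 & \cite{ReBo} & Identification of the range of $\bV$ with the span of the measurements; choice of a basis among them; auxiliary MMV system; rank lemma; uniqueness theorem; change of basis\\
 & Here & Formula (\ref{U0}); three uses of the definition of $\sigma(\bA)$\\
\hline
Lower bound & \cite{ME} with \cite{Landau} & Eigenvalue estimates for concentration operators\\
 & \cite{ME} with \cite{GR} & Homogeneous approximation by a frame; comparison with a reference system\\
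 & \cite{ME} with \cite{NO} & Dual frame; a point-wise identity and a coefficient bound for it; integration with tail estimates\\
 & Here & Test signal (\ref{test}); one use of each inequality in (\ref{stable})\\
\hline
\end{tabular}
\end{table}

The version of the reduction in \cite{ReBo} also covers the rank-dependent sparsity condition of Chen and Huo \cite{Chen}. This costs three more lines here. Let $S=I(\bZ)$, $|S|\le K$ and $2K<\sigma(\bA)+\rank(\bQ)$. Since $\rank(\bQ)\le K$, we have $K<\sigma(\bA)$, so the first part of Theorem~\ref{ThCTF} applies. Let $\bA\bU=\bV$ with $J=I(\bU)$ and $|J|\le K$. The ranges of $\bA_S$ and $\bA_J$ both contain that of $\bV$, so
\begin{equation*}
\rank(\bA_{S\cup J})\le2K-\rank(\bQ)<\sigma(\bA).
\end{equation*}
This forces $|S\cup J|<\sigma(\bA)$, and (\ref{cancel}) gives $\bU=\bU_0$.

For the lower bound, the saving has two sources. Periodicity places a peak of $P$ away from all non-vanishing samples, so the size of $P$ never has to be estimated. Bounding $g(t)$ by $|tg(t)|/h$ then lets the assumed upper inequality control the remaining samples, so nothing has to be proved about the spacing of $R$. The results of \cite{Landau,GR,NO} cover more general spectra than Proposition~\ref{PropBand}, but Theorem~\ref{ThRate} does not need that generality.

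%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

We proved the CTF reduction and the blind sampling bound of Mishali and Eldar under their original hypotheses. A closed form for the sparse solution gives the existence, support, rank and uniqueness statements in one argument. A windowed trigonometric polynomial gives the minimal rate for arbitrary point-wise sampling sets, without operator theory or frame theory.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix[The multi-coset relation]

Split the inverse Fourier integral into the $L$ slices. Since $e^{j2\pi kt_{im}/(LT)}=e^{j2\pi c_ik/L}$,
\begin{equation*}
x(t_{im})=\int_{\cF_0}\sum_{k=0}^{L-1}e^{j2\pi c_ik/L}\,\bx_k(f)\,e^{j2\pi ft_{im}}\,df
=LT\int_{\cF_0}(\bA\bx(f))_i\,e^{j2\pi ft_{im}}\,df.
\end{equation*}
For fixed $i$, the functions $e^{-j2\pi ft_{im}}$, $m\in\mathbb{Z}$, form an orthogonal basis of $L^2(\cF_0)$, each with squared norm $1/(LT)$. The samples $x(t_{im})$ are thus the coefficients of $(\bA\bx(f))_i$ in this basis. Hence the series defining $\by_i$ converges in $L^2(\cF_0)$ and (\ref{yAx}) holds.

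\begin{thebibliography}{99}

\bibitem{Landau}
H.~J. Landau, ``Necessary density conditions for sampling and interpolation of certain entire functions,'' \emph{Acta Math.}, vol.~117, pp.~37--52, 1967.

\bibitem{Feng}
P.~Feng and Y.~Bresler, ``Spectrum-blind minimum-rate sampling and reconstruction of multiband signals,'' in \emph{Proc. IEEE ICASSP}, vol.~3, 1996, pp.~1688--1691.

\bibitem{Davies}
M.~E. Davies and Y.~C. Eldar, ``Rank awareness in joint sparse recovery,'' arXiv:1004.4529.

\bibitem{VB}
R.~Venkataramani and Y.~Bresler, ``Perfect reconstruction formulas and bounds on aliasing error in sub-Nyquist nonuniform sampling of multiband signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~6, pp.~2173--2183, 2000.

\bibitem{ME}
M.~Mishali and Y.~C. Eldar, ``Blind multi-band signal reconstruction: Compressed sensing for analog signals,'' arXiv:0709.1563, 2007.

\bibitem{ReBo}
M.~Mishali and Y.~C. Eldar, ``Reduce and boost: Recovering arbitrary sets of jointly sparse vectors,'' arXiv:0802.1311, 2008.

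\bibitem{LuDo}
Y.~M. Lu and M.~N. Do, ``A theory for sampling signals from a union of subspaces,'' \emph{IEEE Trans. Signal Process.}, vol.~56, no.~6, pp.~2334--2345, 2008.

\bibitem{GR}
K.~Gr\"ochenig and H.~Razafinjatovo, ``On Landau's necessary density conditions for sampling and interpolation of band-limited functions,'' \emph{J. London Math. Soc.}, vol.~54, pp.~557--565, 1996.

\bibitem{NO}
S.~Nitzan and A.~Olevskii, ``Revisiting Landau's density theorems for Paley--Wiener spaces,'' \emph{C. R. Math.}, vol.~350, no.~9--10, pp.~509--512, 2012.

\bibitem{OU12}
A.~Olevskii and A.~Ulanovskii, ``On multi-dimensional sampling and interpolation,'' \emph{Anal. Math. Phys.}, vol.~2, no.~2, pp.~149--170, 2012.

\bibitem{OU18}
A.~Olevskii and A.~Ulanovskii, ``On irregular sampling and interpolation in Bernstein spaces,'' \emph{Proc. Steklov Inst. Math.}, vol.~303, pp.~178--192, 2018.

\bibitem{Beurling}
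A.~Beurling, ``Balayage of Fourier--Stieltjes transforms,'' in \emph{The Collected Works of Arne Beurling}, vol.~2. Boston: Birkh\"auser, 1989.

\bibitem{DE}
D.~L. Donoho and M.~Elad, ``Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~100, no.~5, pp.~2197--2202, 2003.

\bibitem{Chen}
J.~Chen and X.~Huo, ``Theoretical results on sparse representations of multiple-measurement vectors,'' \emph{IEEE Trans. Signal Process.}, vol.~54, no.~12, pp.~4634--4643, 2006.

\end{thebibliography}

\end{document}
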